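# Feature-Wise Consensus Determines When Transfer Reaches the Pooled Rate in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lin, Reimherr and Li (2025) state an error bound for transfer in sparse generalized linear models that involves only the pooled sample size $N$. No estimator satisfies that bound under their assumptions. We prove a replacement in which each feature pays only for its own disagreement among the sources, and the disagreement of a minority is clipped at the noise level. The bound allows unrelated covariance matrices, a growing number $K$ of sources, and sources with fewer observations than the sparsity $s$. It implies the classical transfer rate when the sources are at least as large as the target. If the contrasts are sparse enough and each feature is shifted in a minority of at most $\sqrt{K\log p}$ sources, it gives the pooled rate $s\log p/N$, whatever the $\ell_1$ size of the shifts. We prove a matching minimax lower bound and show that this threshold is sharp up to a factor $\sqrt{\log\log p}$.

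## 1 Introduction

Transfer learning uses source datasets to improve estimation on a target task with few observations. Suppose that the target parameter is $s$-sparse in $\mathbb R^p$, that each source parameter lies within $\ell_1$ distance $h$ of it, and that $n_0$ of the $N$ observations come from the target. The benchmark for the squared $\ell_2$ error is

$$\frac{s\log p}{N}+\Big(\frac{s\log p}{n_0}\wedge h\sqrt{\frac{\log p}{n_0}}\wedge h^2\Big)\tag{1}$$

(Li et al., 2022; Tian and Feng, 2023). Additional source data do not reduce its second term.

For their Co-Regularization Transfer (CoRT) estimator in generalized linear models (GLMs), Liu et al. (2025, Theorem 1) state the bound

$$\frac{s\log p}{N}+h\sqrt{\frac{\log p}{N}}.\tag{2}$$

This cannot hold in general, because the sources cannot detect a shift that all of them share (Proposition 1). A shift in only a few sources is different, since the remaining sources can expose it. This leads to our question:

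*How much must the sources agree, feature by feature, for the target to be learned at the pooled rate?*

Our contributions are the following.

- We construct an estimator whose error is governed by a feature-wise quantity, the *consensus shift* (Theorem 1). The bound needs no covariance similarity, sparse precision matrix, minimum shift size or lower bound on $n_0$. It recovers (1) when the sources are at least as large as the target. For sufficiently sparse shifts with small overlap, it improves on (2) by removing the term in $h$.
- We determine the minimax rate, up to constants, over the class of Liu et al. refined by a bound on the consensus shift (Theorem 2).
- We determine the minimax rate when each feature is shifted in at most a fraction $\rho$ of the sources (Theorem 3). The bounds match up to constants outside one range of $\rho$, where they differ by at most a factor of order $\log\log p$.

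**Related Works.** Li et al. (2024) and He et al. (2024) extend rates of the form (1) to covariate shift. The two-step result of He et al. needs order $K^2s\log p$ observations per source. Their one-step result avoids $n_0$ when the signed contrasts cancel on average, which is a different structure from ours, and it retains a term linear in $h$.

The closest work uses robust aggregation. Xu and Bastani (2021) and Huang et al. (2023) take coordinate-wise trimmed means or medians of least squares estimates. With $n\gtrsim p\log p$ observations per task, Huang et al. obtain the error $\rho/\sqrt n+1/\sqrt N$, up to logarithms, in a coordinate shifted by a fraction $\rho$ of the tasks. Their variant for $n<p$ builds on Li et al. (2024) instead. Maity et al. (2022) aggregate debiased Lasso estimates with a redescending loss. They need an accurate estimate from each dataset separately, sparse inverse Hessians, and cutoffs that separate the bulk from the outliers. For a single Gaussian location under mean-shift contamination, Kotekal and Gao (2024) found the square-root threshold and the logarithmic gain that reappear in Theorem 3.

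Several of our ingredients are borrowed. The pilot is the data shared Lasso (Gross and Tibshirani, 2016; Ollier and Viallon, 2017), on which CoRT is also modeled. Choosing debiasing weights by convex constraints follows Javanmard and Montanari (2014) and Athey et al. (2018). The screening rule is the "shortest half" of Andrews et al. (1972). Our lower bounds adapt the covariance perturbation of Cai and Guo (2017) and the moment matching of Lepski et al. (1999).

## 2 Transfer via Feature-Wise Consensus

**Problem Setup.** We observe independent samples from a target ($k=0$) and from $K$ sources. Within task $k$ the pairs $(x,y)$ are identically distributed, and $y$ given $x$ has density $\exp\{y\,x^\top\beta^{(k)}-\psi(x^\top\beta^{(k)})\}$ with respect to a fixed measure. The contrasts are $\delta^{(k)}=\beta^{(k)}-\beta^{(0)}$.

The target has $n_0\ge0$ observations. Each source has $n=4m$, split into four folds of size $m$. Put

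$$M=Km,\quad N=n_0+4M,\quad L=\log(p\vee N),$$

$$\lambda=\sqrt{L/m},\quad \lambda_0=\sqrt{L/n_0},\quad \nu=\sqrt{sL/M}.$$

We write $\operatorname{av}_k$ for the average over $k=1,\dots,K$. Let $\mathbb U_t$ be the set of $t$-sparse vectors in the unit ball. Then $\|g\|_{(t)}=\max_{z\in\mathbb U_t}z^\top g$ is the $\ell_2$ norm of the $t$ largest entries of $g$ in absolute value.

**Similarity of Tasks.** We measure the complexity of the contrasts by the capped $\ell_1$ functional

$$\eta=\max_kP_\lambda(\delta^{(k)}),\qquad P_\mu(z)=\sum_j(\mu^2\wedge\mu|z_j|).$$

If $\|\delta^{(k)}\|_0\le r$ and $\|\delta^{(k)}\|_1\le h$ for all $k$, then $\eta\le r\lambda^2\wedge h\lambda$. The next quantity measures agreement across sources.

**Definition 1** (Consensus shift). *Fix $\gamma\in(0,1/2)$. Let $q_j$ be the smallest $q\ge0$ such that $|\delta_j^{(k)}|\le q$ for at least $(1/2+\gamma)K$ sources. The consensus shift of feature $j$ is*

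$$b_j=\operatorname{av}_k\big\{|\delta_j^{(k)}|\wedge(q_j+m^{-1/2})\big\}.$$

Always $\|b\|_1\le h$. We say that the contrasts have *overlap* $\rho$ if each coordinate is nonzero in at most $\rho K$ of them. If $\rho\le1/2-\gamma$, then $q_j=0$ and $b_j\le\rho/\sqrt m$, however large the shifts are.

### 2.1 Similarity in $\ell_1$ Is Not Enough

**Proposition 1.** *Consider the Gaussian linear model with unit noise variance, $N(0,I)$ covariates, $K=s=1$ and $h=n_0^{-1/2}$. Let $\beta^{(1)}=0$ and $\beta^{(0)}=(\pm h,0,\dots,0)$. For one of the two signs, any given estimator has squared error at least $1/n_0$ with probability at least $e^{-2}/4$.*

Let $p\to\infty$ with $n_0\ge p^2$ and $N\gg n_0\log p$. The assumptions of Liu et al. then hold, restricted strong convexity with probability tending to one. Yet (2) is $o(1/n_0)$. The conflict can also be read from the lower bound of Li et al. (2022).

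### 2.2 Screening and Averaging on Separate Folds

We select sources for each feature on one fold and average them on another. Given the selection, the average is a linear functional of the source parameters, so it can be debiased jointly across sources.

**Joint Debiasing.** The inputs are pilots $\hat\theta_k$, diagonal matrices $W_k$ with entries in $[0,2]$, and a fresh fold $(x_{ki},y_{ki})_{i\le m}$ of every source. For weight vectors $a_{ki}\in\mathbb R^p$, define

$$S_k=\frac1m\sum_ia_{ki}a_{ki}^\top,\qquad G_k=\frac1m\sum_i\psi''(x_{ki}^\top\hat\theta_k)\,a_{ki}x_{ki}^\top-W_k.$$

Let $t_0=\lfloor m/L\rfloor$ and $\Gamma_a(g)=\max_{0\le t\le t_0}\{\|g\|_{(t)}-a\sqrt t\}$, where $t$ is an integer. Let $A$ be a large constant. Without using the responses in the fold, choose weights such that, for all $k$, all $t\le t_0$, all $z,z'\in\mathbb U_t$ and all $v,v'\in\mathbb U_{2s}$,

$$z^\top S_kz\le A,\qquad \operatorname{av}_kv^\top S_kv\le A,\tag{C1}$$

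$$|z^\top G_kz'|\le A\lambda\sqrt t,\qquad|\operatorname{av}_kv^\top G_kv'|\le A\nu,\tag{C2}$$

$$\operatorname{av}_k\Gamma_{A\lambda}(G_kv)\le A\nu,\qquad\operatorname{av}_k\Gamma_{A\lambda}(G_k^\top v)\le A\nu.\tag{C3}$$

Use zero weights if there is no solution. The output is

$$Z_k=W_k\hat\theta_k+\frac1m\sum_ia_{ki}\{y_{ki}-\psi'(x_{ki}^\top\hat\theta_k)\}.\tag{3}$$

Directions of sparsity $2s$ are constrained only on average over the sources. This is what allows $m\ll s$.

Let $\ell_{k,f}$ be the average negative log-likelihood on fold $f$ of source $k$, and let $\ell_0$ be that of the target. Let $\mathbb B$ be the Euclidean ball of radius $B+1$, with $B$ as in Assumption 2. The map $\mathrm{HT}$ keeps the $s$ largest entries of a vector in absolute value.

**Algorithm 1: Consensus Transfer**

1. *Pilots.* With $\bar\lambda=\lambda/(4\sqrt K)$, minimize
$$\operatorname{av}_k\{\ell_{k,1}(\theta_k)+A\lambda\|\theta_k-\theta\|_1\}+A\bar\lambda\|\theta\|_1$$
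over $\theta\in\mathbb R^p$ and $\theta_k\in\mathbb B$. Call the solution $\theta^\circ,\theta_k^\circ$. Set $\check\beta=\mathrm{HT}(\theta^\circ)$ and
$$\hat\theta_k\in\arg\min_{\theta\in\mathbb B}\{\ell_{k,2}(\theta)+A\lambda\|\theta-\check\beta\|_1\}.$$
2. *Screening.* Compute (3) on fold 3 with $W_k=I$. For each $j$, let $I_j$ be a set of $\lfloor K/2\rfloor+1$ sources whose values $Z_{kj}$ have the smallest range.
3. *Averaging.* Compute (3) on fold 4 with $(W_k)_{jj}=K\,1\{k\in I_j\}/|I_j|$. Let $\bar Z$ be the average of the outputs, and set $\tilde\beta=\mathrm{HT}(\bar Z)$.
4. *Fine-tuning.* If $n_0\ge L$, let $\beta^\dagger$ minimize $\ell_0(\theta)+A\lambda_0\|\theta-\tilde\beta\|_1$ over $\mathbb B$. Otherwise let $\beta^\dagger$ be the projection of $\tilde\beta$ onto $\mathbb B$. Return $\hat\beta^{(0)}=\mathrm{HT}(\beta^\dagger)$.

**Remark 1.** The algorithm uses $s$, $A$ and $B$, but not $h$, $r$, $\rho$, $\gamma$ or $b$. Sources of unequal sizes $n_k$ can be cut into blocks of size $4\lfloor\min_kn_k/4\rfloor$. This retains at least half of the data, and the results apply with the blocks as sources.

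## 3 Theoretical Analysis

Proofs are in Appendices B and C. Constants depend only on $\kappa$, $B$, $\gamma$ and $A$, where $A$ is sufficiently large in terms of $\kappa$ and $B$.

**Assumption 1.** *We have $0<\psi''\le\kappa$, and $\psi''$ is $\kappa$-Lipschitz.*

Linear and logistic regression are covered.

**Assumption 2.** *In every task, $\|v^\top x\|_{\psi_2}\le\kappa$ and $\mathrm E(v^\top x)^2\ge1/\kappa$ for all unit vectors $v$. Moreover $\|\beta^{(k)}\|_2\le B$.*

The covariate laws need not be related to one another. The norm bound lets us prove restricted strong convexity instead of assuming it.

**Assumption 3.** *We have $\|\beta^{(0)}\|_0\le s$ with $1\le s\le p$, $m\ge L$, and $\epsilon^2:=\nu^2+\eta\le1/L$.*

For $r$-sparse contrasts with $r\ge1$, it suffices that $m\ge2rL^2$ and $M\ge2sL^2$. Only the pooled sample has to exceed $s$.

### 3.1 Main Theoretical Results for Estimation

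**Theorem 1** (Errors for Consensus Transfer). *Suppose Assumptions 1–3 hold, and let*

$$\mathcal E=\frac{sL}{N}+\max_{|J|\le s}\sum_{j\in J}\Big(b_j^2\wedge\frac L{n_0}\Big)+\Big(\eta^2\wedge\frac{sL}{n_0}\Big).$$

*With probability at least $1-C/(p\vee N)$,*

$$\|\hat\beta^{(0)}-\beta^{(0)}\|_2^2\lesssim\mathcal E,\qquad\|\hat\beta^{(0)}-\beta^{(0)}\|_1\lesssim\sqrt{s\mathcal E},$$

$$\langle\nabla\ell(\hat\beta^{(0)})-\nabla\ell(\beta^{(0)}),\hat\beta^{(0)}-\beta^{(0)}\rangle\lesssim\mathcal E.$$

*Here $\ell$ is the population target loss. If $n_0\ge sL$, one may also take $\ell=\ell_0$.*

Write $\Phi(t)=st^2\wedge ht\wedge h^2$.

**Corollary 1.** *Suppose also that $\|\delta^{(k)}\|_0\le r$ and $\|\delta^{(k)}\|_1\le h$ for all $k$, where $r=p$ is allowed.*

*(a) If $n_0\le n$, then $\mathcal E\lesssim sL/N+\Phi(\lambda_0)$.*

*(b) If the overlap is $\rho\le1/2-\gamma$, then for every $n_0\ge0$,*

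$$\mathcal E\lesssim\frac{sL}N+\Phi\Big(\frac\rho{\sqrt n}\Big)+\Big(\frac{rL}n\wedge h\sqrt{\frac Ln}\Big)^2.$$

*(c) If in (b) also $\rho K\le\sqrt{KL}$ and $m\ge Kr^2L/s$, then $\mathcal E\lesssim sL/N$ for every $h$.*

Table 1: Squared $\ell_2$ error bounds, with $L\asymp\log p$.

| Method | Bound | Main restrictions |
|---|---|---|
| Li et al. (2022); Tian and Feng (2023) | $sL/N+(h\lambda_0\wedge h^2)$ | similar covariances |
| He et al. (2024), two-step | $sL/N+(h\lambda_0\wedge h^2)$ | linear model, $n\gtrsim K^2sL$ |
| Huang et al. (2023), median step | $p/N+\rho r/n$, up to logarithms | $n\gtrsim p\log p$, $\rho<1/5$ |
| Liu et al. (2025) | $sL/N+h\sqrt{L/N}$ | fails in general |
| Corollary 1(a) | $sL/N+\Phi(\lambda_0)$ | Assumption 3, $n_0\le n$ |
| Corollary 1(c) | $sL/N$ | Assumption 3, small overlap, $n\gtrsim Kr^2L/s$ |

**Discussion.** Part (a) is the benchmark (1). Part (b) replaces the target noise level $\sqrt{L/n_0}$ by $\rho/\sqrt n$. For contrasts with $s$ entries of size $s^{-1/2}$ and $n_0\ge sL$, the bound (1) gives no gain over the target-only Lasso, while (c) gains the full factor $N/n_0$. Part (c) also covers very small sources. With $r$ fixed and $K=s$, order $L^2$ observations per source suffice, and no target data are needed.

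The constraints (C1)–(C3) are convex, but we do not know how to check them in polynomial time. There are two tractable versions.

**Proposition 2.** *(a) If the covariate laws are known, Theorem 1 holds with the explicit weights $a_{ki}=W_kH_k^{-1}x_{ki}$. Here $H_k=\mathrm E_x[\psi''(x^\top\hat\theta_k)xx^\top]$, with $x$ drawn from source $k$.*

*(b) For unknown covariate laws, replace (C1)–(C3) by the polynomially many convex constraints*

$$(S_k)_{jj}\le A,\qquad\|G_k\|_{\max}\le A\lambda,\qquad\|\operatorname{av}_kG_k\|_{\max}\le A\sqrt{L/M}.$$

*If $sL\epsilon^2\le1$, then Theorem 1 holds with $s\eta^2$ in place of $\eta^2$.*

### 3.2 Main Theoretical Results for Optimality

Consider the Gaussian linear model with unit noise variance. The covariates are $N(0,\Sigma^{(k)})$, where the $\Sigma^{(k)}$ are unknown with eigenvalues in $[1/2,2]$. For $h,\tau\in(0,\infty]$, let $\Theta(s,h,\tau)$ contain the models with

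$$\|\beta^{(k)}\|_2\le1,\quad\|\beta^{(0)}\|_0\le s,\quad\|\delta^{(k)}\|_0\le s,\quad\|\delta^{(k)}\|_1\le h,\quad\|b\|_\infty\le\tau.$$

Taking $\tau=\infty$ leaves the sparsity and similarity constraints of Liu et al. Write $\mathcal R(\Theta)=\inf_{\hat\beta}\sup_\Theta\mathrm E\|\hat\beta-\beta^{(0)}\|_2^2$. In this subsection $p\ge N\vee(Ks)^3$ and $p$ exceeds a large constant, so $L=\log p$.

**Theorem 2** (Minimax rate). *Let $\eta_*=s\lambda^2\wedge h\lambda$. If $m\ge L$, $\nu^2+\eta_*\le1/L$ and $\tau\ge\lambda/K$, then for every $n_0\ge0$,*

$$\mathcal R(\Theta(s,h,\tau))\asymp1\wedge\Big\{\frac{sL}N+\Phi(\tau\wedge\lambda_0)+\Big(\eta_*^2\wedge\frac{sL}{n_0}\Big)\Big\}.$$

*Algorithm 1 attains this rate without knowing $h$ or $\tau$.*

Next let $\Theta_{\rm ov}(s,\rho)$ contain the models in $\Theta(s,\infty,\infty)$ with overlap $\rho$.

**Theorem 3** (The cost of overlap). *If $n_0\le n$, $m\ge2sL^2$ and $1/K\le\rho\le1/8$, then*

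$$\frac{sL}N+\frac{s\rho^2}{n\log(e+\rho^2K)}+\Big(\frac{sL}n\Big)^2\lesssim\mathcal R(\Theta_{\rm ov}(s,\rho))\lesssim\frac{sL}N+\frac{s\rho^2}{n\log(e+\rho^2K/L)}+\Big(\frac{sL}n\Big)^2.$$

The two sides have the same order unless $L<\rho^2K<L^2$, and there they differ by $O(\log L)$. In particular, the pooled rate is impossible when $\rho K\gg\sqrt{KL\log L}$. The overlap condition in Corollary 1(c) is therefore sharp up to $\sqrt{\log\log p}$.

**Remark 2.** The logarithmic gain in the upper bound comes from a Fourier aggregation step that uses $\rho$ and the Gaussian noise. Algorithm 1 attains that bound without the logarithm in the denominator.

## 4 Discussion

The $\ell_1$ distance between tasks does not decide whether the pooled rate is attainable. Theorems 1–3 show that the answer depends on how the shifts are distributed across the sources within each feature.

Three questions remain open. We do not adapt to $s$. With unknown covariate laws, our polynomial-time guarantee needs larger samples and loses a factor $s$ in the term $\eta^2$. Finally, Theorem 3 leaves a $\log\log p$ gap near the threshold.

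## Appendix A. Notations

Write $\beta=\beta^{(0)}$, $\delta_{kj}=\delta_j^{(k)}$ and $V_\mu(z)=\sum_j(\mu^2\wedge z_j^2)$. The functional $P_\mu$ is subadditive, and $V_\mu\le P_\mu$. To *split $z$ at $\mu$* means to write $z=u+w$, where $u$ holds the entries of size at most $\mu$. Then $\|u\|_2^2+P_\mu(w)=V_\mu(z)$.

"With high probability" (w.h.p.) means with probability at least $1-Ce^{-2L}$. We may assume that $L$ exceeds a large constant, since otherwise Theorem 1 is vacuous. Hence $\epsilon$ is small.

We use the following standard facts.

- *Bernstein's inequality.* Let $\phi(y)=y^2\wedge y$. An average of $l$ independent centered variables with bounded sub-exponential norms exceeds $y$ in absolute value with probability at most $2e^{-cl\phi(y)}$.
- *Talagrand's inequality* (Klein and Rio, 2005). Let $Y$ be a supremum of sums of independent centered terms bounded by $U$, each sum having variance at most $V$. Then $Y\le2\mathrm EY+C(\sqrt{Vx}+Ux)$ with probability at least $1-e^{-x}$.
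- *Nets.* There is $\mathbb V_t\subset\mathbb U_t$ with $|\mathbb V_t|\le(5p)^t\le e^{3tL}$ and $\mathbb U_t\subset2\operatorname{conv}\mathbb V_t$.

We also need three elementary inequalities:

$$|g^\top d|\le\|g\|_{(t)}\big(\|d\|_2+\|d\|_1/\sqrt t\big),\tag{4}$$

$$\Gamma_{a+a'}(g+g')\le\Gamma_a(g)+\Gamma_{a'}(g'),\tag{5}$$

$$\big\|(g_j1\{|g_j|>2a\})_j\big\|_{(t_0)}\le2\Gamma_a(g).\tag{6}$$

For (4), entries of $g$ outside the largest $t$ are at most $\|g\|_{(t)}/\sqrt t$. Inequality (5) is the triangle inequality. For (6), let $t$ be the number of entries above $2a$, capped at $t_0$. The left side equals $\|g\|_{(t)}$, and $a\sqrt t\le\|g\|_{(t)}/2$.

## Appendix B. Technical Details for Estimation

### B.1 Proofs for the Upper Bounds

*Proof of Theorem 1.* We work on the events of Lemmas 4–6 below, with Lemmas 5 and 6 applied to folds 3 and 4.

**Step 1: errors in the screening statistics.** On fold 3, put $D_{kj}=|Z_{kj}-\beta_j^{(k)}|$. Assumption 3 gives $\lambda\epsilon\le m^{-1/2}$. By Lemma 6(a) and (6), there are nonnegative vectors $R'_k$ with

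$$D_{kj}\le|\xi_{kj}|+Cm^{-1/2}+R'_{kj},\qquad\operatorname{av}_k\|R'_k\|_{(t_0)}\lesssim\epsilon^2.\tag{7}$$

Define the deterministic sets $J_k=\{j:|\delta_{kj}|>q_j+m^{-1/2}\}$. Each $j\in J_k$ contributes at least $\sqrt L/m$ to $P_\lambda(\delta^{(k)})\le1/L$. Hence $|J_k|\le t_0$.

By Lemma 6(c), sub-Gaussian concentration and a union bound, w.h.p.

$$\frac1K\sum_{k\in\mathcal K}|\xi_{kj}|\lesssim\frac{|\mathcal K|}{K\sqrt m}+\sqrt{\frac LM}\tag{8}$$

for every $j$ and for both $\mathcal K=\{1,\dots,K\}$ and $\mathcal K=\{k:j\in J_k\}$. With $\bar R'=\operatorname{av}_kR'_k$, it follows that

$$\bar D_j:=\operatorname{av}_kD_{kj}\lesssim m^{-1/2}+\sqrt{L/M}+\bar R'_j.$$

**Step 2: bias of the selected sources.** Let $\omega_j=q_j+\bar D_j/\gamma$. Fewer than $\gamma K$ sources have $D_{kj}>\bar D_j/\gamma$. So more than $K/2$ sources satisfy $|Z_{kj}-\beta_j|\le\omega_j$. The set $I_j$ contains one of them, and its values have range at most $2\omega_j$. Thus every $k\in I_j$ satisfies

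$$|\delta_{kj}|\le3\omega_j+D_{kj}\lesssim q_j+m^{-1/2}+\sqrt{L/M}+|\xi_{kj}|+\bar R'_j+R'_{kj}.\tag{9}$$

Let $\bar\delta_j=|I_j|^{-1}\sum_{k\in I_j}\delta_{kj}$. If $j\notin J_k$, then $|\delta_{kj}|$ is the $k$-th summand of $b_j$. If $j\in J_k$, that summand is $q_j+m^{-1/2}$, and we use (9) and (8). Since $|I_j|>K/2$,

$$|\bar\delta_j|\lesssim b_j+\sqrt{L/M}+\operatorname{av}_k1\{j\in J_k\}(\bar R'_j+R'_{kj}).\tag{10}$$

As a vector in $j$, the last term has $\ell_2$ norm at most $\|\bar R'\|_{(t_0)}+\operatorname{av}_k\|R'_k\|_{(t_0)}\lesssim\epsilon^2$.

**Step 3: averaging.** On fold 4 we have $\operatorname{av}_kW_k\beta^{(k)}=\beta+\bar\delta$. By Lemma 6,

$$\bar Z=\beta+\bar\delta+\operatorname{av}_k\xi_k+\operatorname{av}_kR_k,$$

where $\|\operatorname{av}_kR_k\|_{(s)}\lesssim\epsilon^2$ and, w.h.p., $\|\operatorname{av}_k\xi_k\|_\infty\lesssim\sqrt{L/M}$. Therefore

$$|\bar Z_j-\beta_j|\le Cb_j+o_j,\qquad\|o\|_{(s)}\lesssim\nu+\epsilon^2\lesssim\nu+\eta,\tag{11}$$

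for a nonnegative vector $o$. Since $\nu^2\wedge s\lambda_0^2\lesssim sL/N$, Lemma 3 gives

$$V:=V_{\lambda_0}(\tilde\beta-\beta)\lesssim\|b\wedge\lambda_0\|_{(s)}^2+\{(\nu^2+\eta^2)\wedge s\lambda_0^2\}\lesssim\mathcal E.$$

**Step 4: fine-tuning.** We claim that $\|\beta^\dagger-\beta\|_2^2\lesssim V$ w.h.p. There are three cases.

- If $V>1$, this follows from $\beta^\dagger\in\mathbb B$.
- If $V\le1$ and $n_0<L$, then $\lambda_0>1$ and $V=\|\tilde\beta-\beta\|_2^2$. Projection does not increase this error.
- If $V\le1$ and $n_0\ge L$, split $\beta-\tilde\beta=u+w$ at $\lambda_0$. Conditionally on the sources, apply Lemma 2 with $\theta^0=\tilde\beta$ and $\bar\theta=\beta-u\in\mathbb B$.

Lemma 3 with $\mu=\infty$ now gives the $\ell_2$ bound. The error $\Delta=\hat\beta^{(0)}-\beta$ is $2s$-sparse, which gives the $\ell_1$ bound.

The prediction error is at most $\kappa$ times the population or empirical mean of $(x^\top\Delta)^2$. The population mean is $O(\|\Delta\|_2^2)$. If $n_0\ge sL$, the same holds w.h.p. for the empirical mean, by Bernstein's inequality and a union bound over $\mathbb V_{2s}\times\mathbb V_{2s}$. ∎

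*Proof of Corollary 1.* If $\|b\|_\infty\le\tau$, then $\|b\|_1\le h$ gives

$$\|b\wedge\lambda_0\|_{(s)}^2\le\Phi(\tau\wedge\lambda_0).\tag{12}$$

For (a), take $\tau=\infty$ and note that $\eta^2\le h^2\lambda^2\le h^2$ and $\eta^2\le\eta\le h\lambda\le2h\lambda_0$. For (b), take $\tau=\rho/\sqrt m$. Under (c), each of the last two terms of $\mathcal E$ is at most $\nu^2\wedge s\lambda_0^2$. ∎

*Proof of Proposition 2.* Part (a) follows from Lemma 5, since the proof of Theorem 1 applies to any feasible weights.

For (b), the weights of Lemma 5 satisfy the entrywise constraints w.h.p., by Bernstein's inequality. Use the expansion and the quantities $\bar w_k$ in the proof of Lemma 6. Part (c) of that lemma is unchanged. Since $\|u\|_1\lesssim\sqrt s\,\epsilon$, Hölder's inequality gives

$$\|R_k\|_\infty\lesssim\lambda\sqrt s\,\epsilon+\epsilon^2+\bar w_k,\qquad\|\operatorname{av}_kR_k\|_\infty\lesssim\nu\epsilon+\epsilon^2\lesssim\epsilon^2.$$

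By hypothesis $\lambda\sqrt s\,\epsilon\le m^{-1/2}$. So the first inequality of (7) holds with $R'_{kj}=C(\epsilon^2+\bar w_k)$, and the last term of (10) is $O(\epsilon^2)$ for every $j$. Also $\nu^2=\sqrt s\,\nu\sqrt{L/M}\le\sqrt{L/M}$. Thus the first inequality of (11) holds with $\|o\|_\infty\lesssim\sqrt{L/M}+\eta$, and hence $\|o\|_{(s)}\lesssim\nu+\sqrt s\,\eta$. The rest of the proof is unchanged. ∎

### B.2 Lemmas

For an array $E=(e_1,\dots,e_K)$ of vectors, define the norms

$$\|E\|^2=\operatorname{av}_k\|e_k\|_2^2,\qquad\mathcal N(E)=\min_u\{\bar\lambda\|u\|_1+\lambda\operatorname{av}_k\|e_k-u\|_1\}.$$

For any vectors $g_k$, Hölder's inequality gives

$$|\operatorname{av}_kg_k^\top e_k|\le\mathcal N(E)\Big(\frac{\|\operatorname{av}_kg_k\|_\infty}{\bar\lambda}\vee\frac{\max_k\|g_k\|_\infty}\lambda\Big).\tag{13}$$

**Lemma 1.** *Fix $\bar\theta_k\in\mathbb B$, and let $\ell_k$ be the loss on $m\ge L$ observations of task $k$. With probability at least $1-Ce^{-3L}$, for all $E$ with $\bar\theta_k+e_k\in\mathbb B$,*

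$$|\operatorname{av}_k\langle\nabla\ell_k(\bar\theta_k)-\mathrm E\nabla\ell_k(\bar\theta_k),e_k\rangle|\le C\mathcal N(E),$$

$$\operatorname{av}_k\{\ell_k(\bar\theta_k+e_k)-\ell_k(\bar\theta_k)-\langle\nabla\ell_k(\bar\theta_k),e_k\rangle\}\ge c\|E\|^2-C\mathcal N(E)-CL/M.$$

*The constants depend only on $\kappa$ and $B$.*

*Proof.* Given $x$, the noise $y-\psi'(x^\top\beta^{(k)})$ has moment generating function at most $e^{\kappa t^2/2}$. So the entries of a single-observation gradient are sub-exponential. Bernstein's inequality and (13) give the first claim.

For a constant $T$, put

$$f_{ki}(E)=\{(x_{ki}^\top e_k)^2\wedge T^2\}\,1\{|x_{ki}^\top\bar\theta_k|\le T\}.$$

By convexity of $\psi$, the left side of the second claim is at least $c_TM^{-1}\sum_{k,i}f_{ki}(E)$, where $c_T=\frac12\min_{|w|\le2T}\psi''(w)>0$. For large $T$, sub-Gaussian tails and the Cauchy–Schwarz inequality give $\mathrm Ef_{ki}\ge\|e_k\|_2^2/(2\kappa)$. Also $\mathrm Ef_{ki}^2\le C\|e_k\|_2^2$.

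The left side is nonnegative. So it suffices to treat $\mathcal N(E)\le c'\|E\|^2$ and $\|E\|^2\ge L/(c'M)$, for a small constant $c'$. Divide this set into $O(L)$ shells $\zeta/2<\|E\|^2\le\zeta$.

On a shell, symmetrization, the contraction inequality and (13) bound the expected supremum of $|M^{-1}\sum(f_{ki}-\mathrm Ef_{ki})|$ by $Cc'\zeta$. By Talagrand's inequality, with probability at least $1-e^{-4L}$ the supremum is at most

$$C\big(c'\zeta+\sqrt{\zeta L/M}+L/M\big)\le\zeta/(8\kappa).$$

The mean of $M^{-1}\sum f_{ki}$ on the shell is at least $\zeta/(4\kappa)$. A union bound over the shells finishes the proof. ∎

**Lemma 2.** *Let $\ell$ be the loss on $l\in[L,N]$ observations of a task with parameter $\theta^*$, and let $\mu=\sqrt{L/l}$. Fix $\theta^0\in\mathbb R^p$ and $\bar\theta\in\mathbb B$. With probability at least $1-Ce^{-3L}$, every minimizer $\hat\theta$ of $\ell(\theta)+A\mu\|\theta-\theta^0\|_1$ over $\mathbb B$ satisfies*

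$$\|\hat\theta-\bar\theta\|_2^2+\mu\|\hat\theta-\bar\theta\|_1\lesssim\|\bar\theta-\theta^*\|_2^2+P_\mu(\bar\theta-\theta^0).$$

*Proof.* Put $\Delta=\hat\theta-\bar\theta$ and $P=P_\mu(\bar\theta-\theta^0)$. Apply Lemma 1 to a single task, for which $\mathcal N(\Delta)=\mu\|\Delta\|_1/4$. Its additive term $C\mu^2$ can be dropped after enlarging $C$. Indeed, $\mu^2\le\mu\|\Delta\|_1$ if $\|\Delta\|_1\ge\mu$. Otherwise $\|\Delta\|_2^2\le\mu\|\Delta\|_1$, and the required inequality is trivial.

We have $\|\mathrm E\nabla\ell(\bar\theta)\|_2\le C\|\bar\theta-\theta^*\|_2$. Splitting $\bar\theta-\theta^0$ at $\mu$ gives

$$\mu\|\bar\theta-\theta^0\|_1-\mu\|\hat\theta-\theta^0\|_1\le2\sqrt P\|\Delta\|_2+2P-\mu\|\Delta\|_1.$$

Comparing the objective at $\hat\theta$ and $\bar\theta$ now yields

$$c\|\Delta\|_2^2+(A-C)\mu\|\Delta\|_1\le\big(C\|\bar\theta-\theta^*\|_2+2A\sqrt P\big)\|\Delta\|_2+2AP.$$

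Take $A\ge C+1$ and apply Young's inequality. ∎

**Lemma 3.** *For any $z$ and $\mu\in(0,\infty]$, we have $V_\mu(\mathrm{HT}(z)-\beta)\le5\,\||z-\beta|\wedge\mu\|_{(s)}^2$.*

*Proof.* Match each discarded index $j$ in the support of $\beta$ to a distinct retained index $j'$ outside it. Then $|\beta_j|\le|z_j-\beta_j|+|z_{j'}-\beta_{j'}|$. Cap at $\mu$, square and sum, and then add the errors on the retained indices. ∎

**Lemma 4** (Pilots). *W.h.p. there are a $2s$-sparse vector $u$ and vectors $d_k$, determined by folds 1 and 2, such that for all $k$,*

$$\beta^{(k)}-\hat\theta_k=u+d_k,\qquad\|u\|_2+\|d_k\|_2\lesssim\epsilon,\qquad\lambda\|d_k\|_1\lesssim\epsilon^2.$$

*Proof.* Let $\Xi=(\beta^{(k)})_{k\ge1}$ and $e_k=\theta_k^\circ-\beta^{(k)}$. After minimizing over the center, the joint penalty is $A\mathcal N$. It separates over coordinates as $\mathcal N=\sum_j\mathcal N_j$.

Put $\pi_j=\operatorname{av}_k1\{|\delta_{kj}|>\lambda\}$ and $\sigma_j^2=\operatorname{av}_ke_{kj}^2$. We claim that

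$$\begin{aligned}\mathcal N_j(\Xi)-\mathcal N_j(\Xi+E)\le{}&-\tfrac14\mathcal N_j(E)+\big(2\bar\lambda1\{\beta_j\ne0\}+6\lambda\sqrt{\pi_j}\big)\sigma_j\\&+2\lambda\operatorname{av}_k|\delta_{kj}|1\{|\delta_{kj}|\le\lambda\}.\end{aligned}\tag{14}$$

If $\pi_j>1/8$, this holds because the left side is at most $\mathcal N_j(E)\le\lambda\sigma_j$.

Suppose $\pi_j\le1/8$. Put $t=\theta_j^\circ-\beta_j$ and $D=\operatorname{av}_k|e_{kj}-t|$, so that $|t|\le\sigma_j+D$. Bound $\mathcal N_j(\Xi)$ using the center $\beta_j$, and apply $|x|-|x+y|\le-|y|+2(|x|\wedge|y|)$ to each term. Apart from the last term of (14), the left side is at most

$$-\bar\lambda|t|-\lambda D+\big(2\bar\lambda1\{\beta_j\ne0\}+2\lambda\pi_j\big)(\sigma_j+D)+2\lambda\sqrt{\pi_j}\,\sigma_j.$$

Since $2\bar\lambda+2\lambda\pi_j\le3\lambda/4$ and $\mathcal N_j(E)\le\bar\lambda|t|+\lambda D$, this proves (14).

Sum (14) over $j$, using $\lambda^2\sum_j\pi_j\le\eta$ and $\bar\lambda^2s\le\nu^2$. Optimality and Lemma 1 at $\bar\theta_k=\beta^{(k)}$ give

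$$c\|E\|^2-C\mathcal N(E)-CL/M\le A\big\{-\tfrac14\mathcal N(E)+8\epsilon\|E\|+2\eta\big\}.$$

For $A\ge4C$ we obtain $\|E\|\lesssim\epsilon$.

The number $\theta_j^\circ$ minimizes $\bar\lambda|t|+\lambda\operatorname{av}_k|\theta_{kj}^\circ-t|$ over $t$, and $\bar\lambda\le\lambda/4$. So at least $3K/8$ of the values $\theta_{kj}^\circ$ lie weakly on each side of it. Hence

$$V_\lambda(\theta^\circ-\beta)\le\tfrac83\operatorname{av}_kV_\lambda(\delta^{(k)}+e_k)\lesssim\eta+\|E\|^2\lesssim\epsilon^2.$$

By Lemma 3, also $V_\lambda(\check\beta-\beta)\lesssim\epsilon^2$.

Split $\beta-\check\beta=u+w$ at $\lambda$. Then $u$ is $2s$-sparse and $\|u\|_2^2+P_\lambda(w)\lesssim\epsilon^2$. Apply Lemma 2 to fold 2 of each source, with $\theta^0=\check\beta$ and $\bar\theta=\beta^{(k)}-u\in\mathbb B$. Here $P_\lambda(\bar\theta-\theta^0)=P_\lambda(\delta^{(k)}+w)\lesssim\epsilon^2$. Set $d_k=\bar\theta-\hat\theta_k$ and take a union bound over the $K\le e^L$ sources. ∎

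**Lemma 5** (Feasibility). *Given the earlier folds, the weights $a_{ki}=W_kH_k^{-1}x_{ki}$ satisfy (C1)–(C3) w.h.p.*

*Proof.* Since $\hat\theta_k\in\mathbb B$, the truncation argument in Lemma 1 gives $H_k\succeq cI$. So the $a_{ki}$ are uniformly sub-Gaussian, and $\mathrm EG_k=0$. Each bilinear form in $S_k$ or $G_k$ is an average of independent sub-exponential variables. Apply Bernstein's inequality with union bounds over $k$, $t$ and pairs of net points. As $t_0L\le m$ and $sL\le M$, this proves (C1) and (C2).

For (C3), fix $v\in\mathbb V_{2s}$ and let $Y_k=\Gamma_{A\lambda/2}(G_kv)$. The function $\phi$ is superadditive, and $\lambda\sqrt t\le1$ for $t\le t_0$. So for large $A$ and all $y\ge0$,

$$\mathrm P(Y_k>y)\le\sum_{t=1}^{t_0}2e^{3tL}e^{-cAtL-cm\phi(y)}\le e^{-L}e^{-cm\phi(y)}.$$

Integration gives $\mathrm Ee^{cm\phi(Y_k)/2}\le1+e^{-L}$. The $Y_k$ are independent and $K\le e^L$, so the product of these expectations is at most $e$.

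Markov's inequality and a union bound give $\operatorname{av}_k\phi(Y_k)\le C\nu^2$ for all $v\in\mathbb V_{2s}$, w.h.p., where $C$ does not depend on $A$. Since $y\le\sqrt{\phi(y)}+\phi(y)$, we get $\operatorname{av}_kY_k\le C\nu$. Convexity and the identity $\Gamma_{2a}(2g)=2\Gamma_a(g)$ give (C3) on all of $\mathbb U_{2s}$. The argument for $G_k^\top$ is identical. ∎

**Lemma 6** (Debiasing). *On the event of Lemma 4, let the weights satisfy (C1)–(C3). Then $Z_k=W_k\beta^{(k)}+\xi_k+R_k$, where (a) and (b) hold w.h.p.:*

*(a) $\operatorname{av}_k\Gamma_{C\lambda\epsilon}(R_k)\lesssim\epsilon^2$.*

*(b) $\|\operatorname{av}_kR_k\|_{(s)}\lesssim\epsilon^2$.*

*(c) Given the earlier folds and the current covariates, the $R_k$ are fixed. The $\xi_{kj}$ are centered, independent across $k$, and sub-Gaussian with variance proxy $C/m$.*

*Proof.* Let $\xi_k=m^{-1}\sum_ia_{ki}\{y_{ki}-\psi'(x_{ki}^\top\beta^{(k)})\}$. Then (c) follows from (C1). Taylor's theorem gives

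$$R_k=G_ku+G_kd_k+Q_k,\qquad Q_k=\frac1m\sum_ia_{ki}w_{ki},$$

where $|w_{ki}|\le\kappa(t_{ki}^2\wedge|t_{ki}|)$ and $t_{ki}=x_{ki}^\top(u+d_k)$.

Given the earlier folds, $\|t_{ki}\|_{\psi_2}\lesssim\epsilon$. For integers $l\ge1$ we have $w_{ki}^{2l}\le\kappa^{2l}t_{ki}^{2l+2}$. Expanding the exponential therefore gives $\mathrm Ee^{cw_{ki}^2/\epsilon^2}\le1+C\epsilon^2$. Put $\bar w_k^2=m^{-1}\sum_iw_{ki}^2$. By Markov's inequality, w.h.p.

$$\operatorname{av}_k\bar w_k^2\lesssim\epsilon^4+\epsilon^2L/M\lesssim\epsilon^4.$$

By (C1) and the Cauchy–Schwarz inequality, both $\operatorname{av}_k\|Q_k\|_{(t_0)}$ and $\|\operatorname{av}_kQ_k\|_{(s)}$ are $O(\epsilon^2)$.

For (a), constraint (C3) gives $\operatorname{av}_k\Gamma_{C\lambda\epsilon}(G_ku)\lesssim\nu\epsilon\le\epsilon^2$. By (C2) and (4), $\|G_kd_k\|_{(t)}\lesssim\lambda\epsilon\sqrt t+\epsilon^2$ for all $t\le t_0$. Combine the three terms using (5).

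For (b), fix $v\in\mathbb U_s$. By (C2), $|\operatorname{av}_kv^\top G_ku|\lesssim\nu\epsilon\le\epsilon^2$. By (C3),

$$\operatorname{av}_k\|G_k^\top v\|_{(t)}\le A(\lambda\sqrt t+\nu)\qquad\text{for }t\le t_0.$$

If $\epsilon\ge\lambda$, take $t=\lfloor\epsilon^2/\lambda^2\rfloor$ and apply (4). If $\epsilon<\lambda$, take $t=1$ and use Hölder's inequality, noting that $\nu<\lambda$. In both cases $\operatorname{av}_k|v^\top G_kd_k|\lesssim\epsilon^2$. ∎

## Appendix C. Technical Details for Optimality

Covariances equal $I$ unless stated otherwise. We use the Bretagnolle–Huber inequality: the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the Kullback–Leibler divergence between the hypotheses.

### C.1 Proof of Proposition 1

The divergence between the two data laws is $n_0(2h)^2/2=2$. An estimate with error below $h$ identifies the sign. The Bretagnolle–Huber inequality gives the claim. ∎

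### C.2 Proof of Theorem 2

The upper bound follows from Theorem 1 and (12), because the loss is bounded and the failure probability is $O(1/N)$.

For each $d\le s$, the sparse Varshamov–Gilbert bound gives a set $\mathcal V_d$ of unit vectors with $\log|\mathcal V_d|\gtrsim dL$ and mutual distances at least $1/2$. Each vector has $d$ entries equal to $d^{-1/2}$, all among the first $\lfloor p/2\rfloor$ coordinates.

Suppose that for each $v\in\mathcal V_d$ there is a mixture of models with $\beta=gv$ whose data law has divergence at most $c_0dL+4$ from one common law. If $c_0$ is a small constant, Fano's inequality gives $\mathcal R\gtrsim g^2$. We apply this three times, with a small constant $c\le1/8$.

**(i) The pooled term.** Take $d=s$, all contrasts zero, and $g^2=c^2sL/N$. The divergence from the model with zero parameters is $Ng^2/2$. Hence $\mathcal R\gtrsim sL/N$.

**(ii) The consensus term.** Let

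$$a=\min(\tau,\lambda_0,h,1),\qquad d=\lfloor\min(s,h/a,a^{-2})\rfloor\ge1,\qquad g=ca\sqrt d.$$

Set all source parameters to zero. Then $b_j=|\beta_j|\le\tau$ and $\|\delta^{(k)}\|_1\le h$. The divergence from the zero model is $n_0g^2/2\le c^2dL$. Hence $\mathcal R\gtrsim a^2d\gtrsim1\wedge\Phi(\tau\wedge\lambda_0)$.

**(iii) The second-order term.** Let $t=1\vee\lfloor s\wedge(h/\lambda)\rfloor$ and $\alpha'=c(\lambda\sqrt t\wedge h)$. Then

$$\lambda^2t\le1,\qquad\alpha'\sqrt t\le h,\qquad\alpha'\lambda\sqrt t\ge c\eta_*/2.$$

So we can choose $\alpha\le c\lambda\sqrt t$ with $g:=\alpha\alpha'=\frac{c^2}2(\eta_*\wedge\sqrt s\lambda_0)$. Take $d=s$.

Among the remaining coordinates, form $Kt$ disjoint blocks of equal size $p'\ge p/(4Kt)$, and give $t$ blocks to each source. Independently for each source, let $w$ have one uniformly chosen entry equal to $t^{-1/2}$ in each of its blocks. Set

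$$\beta^{(k)}=gv+\alpha'w,\qquad\Sigma^{(k)}=I-\alpha(vw^\top+wv^\top).$$

The contrasts have disjoint supports and entries at most $\lambda$. Thus $b_j\le\lambda/K\le\tau$, and the model lies in the class.

We have $\Sigma^{(k)}\beta^{(k)}=\alpha'(1-\alpha^2)w$ and $\operatorname{Var}(y)=\sigma^2:=1+\alpha'^2(1-\alpha^2)$. Pad $w$ with a zero. Then $(x,y/\sigma)$ is Gaussian with covariance $I+F_w$, where

$$F_w=fw^\top+wf^\top,\qquad f=\big(-\alpha v,\ \alpha'(1-\alpha^2)/\sigma\big).$$

Here $f\perp w$ and $\|f\|_2^2\le2c^2\lambda^2t$.

Use $N(0,I_{p+1})$, which does not depend on $v$, as the reference law of $(x,y/\sigma)$. Under it, the single-observation likelihood ratios for $w$ and $w'$ have inner product

$$\det(I-F_wF_{w'})^{-1/2}=(1-\|f\|_2^2\,w^\top w')^{-1}.$$

For independent $w$ and $w'$, the variable $Y=t\,w^\top w'$ is $\mathrm{Bin}(t,1/p')$. So the mixture for one source satisfies

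$$1+\chi^2\le\mathrm Ee^{16c^2LY}\le\exp(tp^{1/4}/p').$$

Since $\mathrm{KL}\le\log(1+\chi^2)$, the sources together contribute at most $4K^2t^2p^{-3/4}\le4$. The target contributes $n_0g^2/2\le c^4sL$ relative to the zero model. Hence $\mathcal R\gtrsim\eta_*^2\wedge s\lambda_0^2$. ∎

### C.3 Proof of Theorem 3

**Lower bound.** Constructions (i) and (iii), with $h=\infty$, have overlap at most $1/K$. They give the first and third terms, since $\eta_*^2\le s\lambda^2\le4s\lambda_0^2$. If $\rho K<6L$, the middle term is $O(sL/N)$. So assume $\rho K\ge6L$.

Put

$$l=\lceil\log(e+\rho^2K)\rceil,\qquad T=\sqrt l/e,\qquad a=\rho T/(4l).$$

For a polynomial $P$ of degree at most $l$, Bernstein's polynomial inequality states that $|P'(x)|\le l(T^2-x^2)^{-1/2}\sup_{[-T,T]}|P|$. Hence $|P(a)-P(0)|\le\frac\rho2\sup_{[-T,T]}|P|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[-T,T]$, of total variation at most $\rho/2$, with $\int P\,d\omega=P(a)-P(0)$ for all such $P$. Its positive and negative parts have equal mass $w\le\rho/4$. With $\mathsf d_x$ the point mass at $x$, define

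$$\pi_0=\frac{\mathsf d_0+\omega_+}{1+w},\qquad\pi_1=\frac{\mathsf d_a+\omega_-}{1+w}.$$

The differences $\Delta_i$ between their $i$-th moments vanish for $i\le l$, and always $|\Delta_i|\le\rho T^i$.

Let $\varphi$ be the standard normal density. Since $\pi_0*\varphi\ge\varphi/2$, the Hermite expansion and $i!\ge(i/e)^i$ give

$$\chi^2(\pi_1*\varphi,\pi_0*\varphi)\le2\sum_{i>l}\frac{\Delta_i^2}{i!}\le2\rho^2\sum_{i>l}e^{-i}\le\frac2K.$$

Let $\sigma=1/(4\sqrt m)$. For $j\le s$, draw independent fair bits $\zeta_j$, set $\beta_j=\sigma a\zeta_j$, and draw the source values $\beta_j^{(k)}/\sigma$ independently from $\pi_{\zeta_j}$. All other coordinates are zero. The norms satisfy $\|\beta^{(k)}\|_2^2\le s\sigma^2T^2\le1$. The overlap constraint fails with probability at most $s(e/4)^{\rho K}\le1/p$.

First suppose that we observe $U_k\sim N((\beta_j^{(k)})_{j\le s},\sigma^2I_s)$ for $k=0,\dots,K$. The coordinates are independent, and the two laws of coordinate $j$ have divergence at most $2+a^2/2\le3$. By the Bretagnolle–Huber inequality, the Bayes risk is at least $c\,s\sigma^2a^2$.

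This experiment can simulate the regression data. Draw the designs, and let $X_k$ denote the first $s$ columns of design $k$. Outside an event of probability $(K+1)e^{-m/2}$, all $\|X_k\|_{\rm op}\le1/\sigma$. In that case

$$y_k=X_kU_k+N(0,I-\sigma^2X_kX_k^\top)$$

has exactly the regression law.

We may clip estimators to $[0,\sigma a]^s$, so the loss is at most $s\sigma^2a^2$. For large $p$, the two exceptional events therefore remove at most half of the Bayes lower bound. This gives $\mathcal R\gtrsim s\sigma^2a^2\asymp s\rho^2/(nl)$.

**Upper bound.** Let $x=\rho^2K/L$. If $x$ is below a large constant, Corollary 1(b) with $\gamma=1/4$ suffices. Otherwise we aggregate the fold-3 statistics through their empirical characteristic function, an idea used by Kotekal and Gao (2024).

Put $r_j=\operatorname{av}_k|R_{kj}|$. Since $s\le t_0$ and $\epsilon^2\le2s\lambda^2$, Lemma 6(a) gives

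$$\|(r_j)_j\|_{(s)}\lesssim\lambda\epsilon\sqrt s+\epsilon^2\lesssim s\lambda^2.$$

Conditionally as in Lemma 6(c), $\xi_{kj}$ is Gaussian with known variance $(S_k)_{jj}/m$. Add independent Gaussian noise to $Z_{kj}$ to make this variance exactly $A/m$.

Let $\Omega$ be the largest power of two with $A\Omega^2/m\le\frac12\log x$. For $\omega=1,2,4,\dots,\Omega$, put

$$F_j(\omega)=e^{A\omega^2/(2m)}\operatorname{av}_ke^{\mathrm i\omega Z_{kj}}.$$

By Hoeffding's inequality, w.h.p. all these quantities are within $Cx^{1/4}\sqrt{L/K}\le\rho$ of their conditional means. Hence

$$|F_j(\omega)-e^{\mathrm i\omega\beta_j}|\le3\rho+\omega r_j.\tag{15}$$

Start from the estimate $0$. At each successive frequency, move to the nearest solution $t$ of $e^{\mathrm i\omega t}=F_j(\omega)/|F_j(\omega)|$, staying put if $F_j(\omega)=0$.

While $\omega r_j\le1/8$, the right side of (15) is at most $1/2$. Some solution is then within $\{\pi/6\wedge2(3\rho+\omega r_j)\}/\omega$ of $\beta_j$. By induction, starting from $|\beta_j|\le1$, the previous estimate is within $\pi/(3\omega)$ of $\beta_j$. Solutions are $2\pi/\omega$ apart, so this solution is the one selected.

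If this continues through $\Omega$, the final error is at most $6\rho/\Omega+2r_j$. Otherwise let $\omega$ be the first frequency with $\omega r_j>1/8$. The error before that step is at most $\pi/(3\omega)$, and the remaining moves total at most $2\pi/\omega$. So the final error is $O(r_j)$.

Apply $\mathrm{HT}$ to these estimates and project onto the unit ball. By Lemma 3, w.h.p. the squared error is at most a constant times

$$\frac{s\rho^2}{\Omega^2}+(s\lambda^2)^2\asymp\frac{s\rho^2}{n\log x}+\Big(\frac{sL}n\Big)^2.$$

The failure event adds $O(1/N)$ to the risk. ∎
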